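# A CUTSET DOMINANCE PROCEDURE WITH A WORST-CASE GUARANTEE FOR THE MULTIPLE RESOURCE-CONSTRAINED PROJECT SCHEDULING PROBLEM

Claude

*Autonomous unpublished manuscript*

This paper presents exact procedures for minimizing the duration of a project of $n$ activities under precedence and renewable resource constraints. The cutset dominance theorem of Demeulemeester and Herroelen allows certain partial schedules to be discarded, but does not limit the number that remain. We show that for every $\varepsilon>0$ there can be $n^{(1-\varepsilon)n}$ partial schedules of which none dominates another under that rule. We then prove a cutset dominance theorem that does limit the number of survivors. Its cutsets separate groups of activities instead of periods of time. For any fixed $\varepsilon>0$, and up to a factor polynomial in the input length, the problem is solved deterministically in time $n^{(1/3+\varepsilon)n}$ when the number of resource types is fixed and the resource requirements are at most $n^{o(1)}$. This is essentially the cube root of the $n!$ bound given by activity lists. Two companion procedures need time $n^{(1/2+\varepsilon)n}$ for a fixed number of resource types with arbitrary requirements, and $n^{(3/4+\varepsilon)n}$ for unrestricted instances. Durations, availabilities and precedence networks are arbitrary in all three bounds.

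(PROJECT MANAGEMENT—RESOURCE CONSTRAINTS; DOMINANCE RULES; ANALYSIS OF ALGORITHMS)

## 1. Introduction

We consider the scheduling of a single project whose activities compete for several renewable resources. Each activity has a known duration, must wait for its predecessors, and runs without interruption. While running, it holds a fixed amount of each resource type, the supply of which is constant over time. A schedule of minimum length is sought. The problem is strongly NP-hard (Blazewicz et al. 1983).

Many successful exact procedures store partial schedules in order to discard later ones. Demeulemeester and Herroelen (1992, Theorem 4) proved a cutset dominance rule for this purpose, which reduced their average computation time by a factor of about six. Further enumeration procedures with dominance pruning were given by Demeulemeester and Herroelen (1997) and Sprecher (2000). Recent experiments by Cohen et al. (2026) confirm the importance of recognizing equivalent states.

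Worst-case bounds for exact scheduling procedures are reviewed by T'kindt et al. (2022). Jansen et al. (2016) obtain single-exponential bounds for a range of machine scheduling problems. Nederlof et al. (2023) and Jansen (2026) treat unit durations on identical machines, and van Bevern et al. (2016) treat networks of small width. For arbitrary durations and networks, the best published bound in terms of $n$ that we know of comes from decoding all $n!=n^{n-o(n)}$ activity lists with the serial generation scheme (Kolisch 1996). We know of no published bound $n^{cn}$ with $c<1$, even for one resource type with unit requirements.

Several tools used here are due to others. Matching two lists of half-solutions goes back to Horowitz and Sahni (1974) and was developed for scheduling by Lenté et al. (2013). Our Theorem 3 is the divide-and-conquer method of Bentley (1980), analyzed in high dimension as in Chan (2008). Abo Khamis et al. (2022) likewise replace comparisons by equalities in joins of many lists. Splitting a list into uniform parts is due to Alon et al. (2007). Choosing the order of a search separately for each such part underlies the submodular width of Marx (2013) and the algorithm of Abo Khamis et al. (2025). To our knowledge, the decompositions of the scheduling problem and the ordering argument that yields the exponent $1/3$ are new.

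Our aim is a cutset dominance theorem that bounds the size of the search. The theorem and the procedure built on it are developed in §2. In §3 we state the resulting time bounds, with exponent $1/3$ for a fixed number of resource types and small requirements, $1/2$ for a fixed number of resource types, and $3/4$ in general. Conclusions follow in §4, and all proofs are in Appendix 1.

## 2. A Procedure Based on Group Cutsets

The problem is to minimize $T$ subject to

$$0\le s_i,\qquad f_i=s_i+d_i\le T,\qquad i=1,\dots,n, \tag{1}$$

$$f_i\le s_j,\qquad (i,j)\in H, \tag{2}$$

$$\sum_{i:\ s_i\le t<f_i} r_{ik}\le b_k,\qquad\text{for all } t \text{ and } k=1,\dots,K, \tag{3}$$

where

- $s_i, f_i$ = integer start and finish times of activity $i$,
- $d_i$ = duration of activity $i$, a positive integer,
- $H$ = acyclic set of precedence relations,
- $b_k$ = integer availability of resource type $k$,
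- $r_{ik}$ = integer requirement of activity $i$ for type $k$, with $0\le r_{ik}\le b_k$.

Dummy activities are omitted. Let $\nu$ be the number of nonzero requirements $r_{ik}$. Let $\rho\ge1$ bound the number of distinct positive amounts requested of any one resource type.

By bisection it suffices to find a schedule satisfying (1)–(3) for a given $T\le\sum d_i$, or to show that there is none. Such a schedule is called *feasible*. The notation $O^*$ suppresses factors polynomial in the input length, and $\log$ is to base 2. The parameters $\varepsilon$, $\eta$, $p$ and $q$ below are constants, on which hidden constants may depend. Projects of bounded size can be solved by enumeration, so $n$ is assumed to be large.

### 2.1. *The Search Process*

We first recall the rule of Demeulemeester and Herroelen (1992). Their partial schedules grow forward in time. Each has a decision time and a cutset, which consists of the unscheduled activities whose predecessors are all scheduled. Let $x$ and $y$ have the same cutset and decision times $m_x\le m_y$. Then $x$ may be used to discard $y$ if every activity $j$ in progress in $x$ satisfies $f_j^x\le\max\{m_y,f_j^y\}$. The first theorem shows the limits of this rule when it is used without lower bounds.

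**THEOREM 1.** *For all integers $w,q\ge2$ there is a project with $n=w(q+1)$ activities, one resource type and unit requirements, that has $(w!)^{q-1}$ partial schedules with the same cutset, none of which dominates another under this rule. For fixed $q$ their number is $n^{(1-2/(q+1)-o(1))n}$.*

PROOF. See Appendix 1.

We therefore build schedules in another way. The activities are divided into $p$ *groups* $V_1,\dots,V_p$, each of which may be spread over the whole horizon. A *plan* consists of such a partition together with *lists* $L_1,\dots,L_p$. An *entry* of $L_u$ assigns a start time to every activity in $V_u$. A schedule is *left-justified* if every activity starts at time 0 or at the finish time of another activity.

**THEOREM 2.** (i) *Every feasible schedule can be turned into a feasible left-justified schedule without delaying any activity.*

(ii) *Let $N=n^{n/p+n/p^2}$. One can generate $2^{O(n)}$ plans, each in time $O^*(N)$ and with at most $N$ entries per list, such that every left-justified schedule is composed of one entry from each list of some plan.*

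PROOF. See Appendix 1.

The resource constraints involve all groups at once. The next step reduces them to conditions on pairs of groups.

The $2n$ starts and finishes are called *events*. The finish of activity $i$ receives the *stamp* $2nf_i+i-1$, and its start receives the stamp $2ns_i+n+i-1$. The stamps are distinct and define the *event order*, which is chronological with finishes placed before simultaneous starts. An activity is *open* after an event if its start has occurred and its finish has not. The set that is open after an event at time $t$ is contained in the set in progress at time $t-1$ or in the set in progress at time $t$. Conversely, every nonempty set in progress is open after some event. This gives the following test.

> **Event test.** Constraints (2) hold if and only if the finish of $i$ precedes the start of $j$ for every $(i,j)\in H$. Constraints (3) hold if and only if the activities open after each event fit within the availabilities.

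For resource type $k$, go through the events of the activities with $r_{ik}>0$ in event order. Write the letter $(u,+r_{ik})$ for the start of $i\in V_u$ and $(u,-r_{ik})$ for its finish. The $K$ words so obtained form the *pattern* of the schedule. They contain $2\nu$ letters in all, so there are at most $(2p\rho)^{2\nu}$ patterns. A pattern is *admissible* if, for every $k$, no partial sum of the signed amounts in word $k$ exceeds $b_k$. By the event test, a schedule satisfies (3) exactly when its pattern is admissible.

Fix a plan and an admissible pattern. Delete from $L_u$ every entry that violates (1), that violates (2) within $V_u$, or whose own events fail to spell the letters of group $u$ in each word. A remaining entry assigns a stamp to every letter of its group. One entry from each list then gives a feasible schedule with the prescribed pattern if and only if, for all $u\ne v$,

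$$\text{a letter of group } u \text{ has a smaller stamp than a letter of group } v \text{ that directly follows it in a word,} \tag{4}$$

$$\max\big(\{0\}\cup\{f_i: i\in V_u,\ (i,j)\in H\}\big)\le s_j\qquad\text{for all } j\in V_v. \tag{5}$$

For an unordered pair of groups these are at most $n+2\nu$ inequalities. Each compares an integer computed from the entry $x_u$ with an integer computed from the entry $x_v$. After adding 1 in strict inequalities and changing signs where needed, they form one componentwise vector inequality $a(x_u)\le c(x_v)$. The next theorem replaces it by equality of labels.

**THEOREM 3.** *Let $X$ and $Y$ be disjoint sets with at most $2^h$ elements in total. Let vectors $a(x),c(y)\in\mathbb Z^D$ be given for $x\in X$ and $y\in Y$. There are at most $B=\binom{h+D}{D}$ labelings of $X\cup Y$ such that $a(x)\le c(y)$ if and only if $x$ and $y$ have the same label in at least one of them. They can be constructed in time $2^hB$ times a polynomial in $h$, $D$ and the length of the numbers. For each fixed $\eta>0$ we have $B\le2^{\eta h+O(D)}$.*

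PROOF. See Appendix 1.

Suppose that one labeling has been chosen for every pair of groups. An entry $x_u\in L_u$ then carries a label $\lambda_{uv}(x_u)$ for each other group $v$. A *selection* on a set $P$ of groups consists of entries $x_u$, $u\in P$, with

$$\lambda_{uv}(x_u)=\lambda_{vu}(x_v)\qquad\text{for all distinct } u,v\in P.$$

Selections are the nodes of our search tree. A selection on all $p$ groups is *complete*. A *continuation* of a selection is a choice of entries for the other groups that makes it complete. The *group cutset* of a selection on $P$ is the array

$$\big(\lambda_{uv}(x_u)\big)_{u\in P,\ v\notin P}.$$

This cutset is *viable* if every list $L_v$ with $v\notin P$ contains an entry whose labels towards $P$ agree with it. We can now state the dominance theorem.

**THEOREM 4.** *Consider $p$ labeled lists, each with at most $N$ entries, where $N\ge2$. Put $W=(p+2\sqrt p)/3$ and $\Lambda=(1+\log N)^{2^p}$.*

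(i) *Two selections on the same set of groups with the same group cutset have the same continuations, so either one dominates the other. A selection whose cutset is not viable has no continuation.*

(ii) *Each list can be split into at most $1+\Lambda\ln N$ sublists with the following property. Whenever every list is replaced by one of its sublists, the groups can be divided into two sequences such that the selections on any initial segment of either sequence have at most $(2\Lambda)^pN^W$ different viable cutsets.*

(iii) *A complete selection can be found, or shown not to exist, with $N^{W+2}\Lambda^{O(1)}$ operations on labels.*

PROOF. See Appendix 1.

Full enumeration examines $N^p$ combinations, and matching two halves examines $N^{p/2}$. By Theorem 4, about $N^{p/3}$ undominated nodes suffice when $p$ is large, whatever the labels are.

### 2.2. *The Algorithm*

The steps below decide feasibility for a given $T$. Steps 1 to 4 are nested enumerations. To *backtrack* is to move to the next untried alternative in the innermost enumeration that still has one.

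*Step* 1. Choose a plan from Theorem 2.

*Step* 2. Choose an admissible pattern. Delete entries as described in §2.1, and backtrack if a list becomes empty. For every pair of groups, write (4) and (5) as one vector inequality.

*Step* 3. For every pair of groups, choose one of the labelings of Theorem 3.

*Step* 4. Split the lists as in Theorem 4(ii), and choose one sublist for every group.

*Step* 5. There are $(p+1)!$ ways to divide the groups into two sequences. Run Step 6 for all of them in rotation, one operation at a time, until one run ends. Pass the result of that run to Step 7.

*Step* 6. For each of the two sequences, begin with the empty selection and add the groups in turn. At each level, extend every saved selection by every entry of the next group whose labels agree with it. Discard extensions whose cutset is not viable. Save one extension for each remaining cutset.

*Step* 7. Sort the final cutsets of the two sequences. If a selection from the first and a selection from the second agree in all labels between the two sides, stop and output their union. Otherwise backtrack. When no alternative is left, no feasible schedule exists.

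### 2.3. *Numerical Example*

Take six activities with durations $4,6,3,7,2,8$ and the single precedence relation $(4,5)$. Each activity needs one unit of a resource with availability 3. Let $T=10$, $V_1=\{1,2\}$, $V_2=\{3,4\}$ and $V_3=\{5,6\}$. Each list has three entries: both activities start at time 0, or they run back to back from time 0 in either order.

Writing $u^\pm$ for $(u,\pm1)$, consider the admissible pattern

$$1^+\,2^+\,3^+\,1^-\,1^+\,2^-\,2^+\,3^-\,3^+\,1^-\,2^-\,3^-.$$

Step 2 deletes the entries in which both activities start at time 0. The others are identified by their changeover times $t_1\in\{4,6\}$, $t_2\in\{3,7\}$ and $t_3\in\{2,8\}$. Conditions (4) reduce to $t_1<t_2<t_3$, and (5) reduces to $f_4\le s_5$.

Here one labeling per pair is enough. For groups 1 and 2, the entries $t_1=4$, $t_1=6$ and $t_2=7$ share a label. For groups 2 and 3, only $t_2=7$ and $t_3=8$ do. For groups 1 and 3, all entries do. We omit the splitting of these short lists and use the sequences $(1,2)$ and $(3)$.

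The selections $t_1=4$ and $t_1=6$ have the same group cutset. The second is therefore discarded, although it finishes activity 2 earlier than the first. The survivor is extended by $t_2=7$ and matched with $t_3=8$. The resulting start times are $(0,4,7,0,8,0)$. This schedule is optimal, since the total work is $30=3\cdot10$.

## 3. Worst-Case Results

Part (a) of the next theorem bounds the running time of the algorithm of §2.2. Part (b) uses only two groups, so the amounts need not be recorded in the pattern. Part (c) uses no patterns. It matches the two halves of the event order when few activities are open in the middle, and otherwise applies group cutsets to blocks of consecutive events.

**THEOREM 5.** *For every fixed $\varepsilon>0$, an optimal schedule can be computed deterministically within each of the following time bounds:*

(a) $O^*\big(n^{(1/3+\varepsilon)n}\,2^{O(\nu)}\rho^{2\nu}\big)$,

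(b) $O^*\big(n^{(1/2+\varepsilon)n}\,2^{O(\nu)}\big)$,

(c) $O^*\big(n^{(3/4+\varepsilon)n}\big)$.

PROOF. See Appendix 1.

Table 1 lists the classes of projects for which the factors involving $\nu$ and $\rho$ are $n^{o(n)}$. Its first row includes the scheduling of jobs with arbitrary durations and precedence constraints on any number of identical machines, where $\nu=n$ and $\rho=1$. It also includes projects with arbitrarily many resource types, provided that each activity uses a bounded number of them in bounded amounts.

**TABLE 1**

*Exponents $c$ for Which Time $O^*(n^{(c+\varepsilon)n})$ Suffices*

| Condition | Example | Activity lists | Theorem 5 |
|---|---|---|---|
| $\nu\log(2\rho)=o(n\log n)$ | $K$ fixed, $r_{ik}\le n^{o(1)}$ | 1 | 1/3 |
| $\nu=o(n\log n)$ | $K=o(\log n)$, any $r_{ik}$ | 1 | 1/2 |
| None | Any $K$, any $r_{ik}$ | 1 | 3/4 |

## 4. Conclusions

A cutset taken at a point in time can leave $n^{(1-\varepsilon)n}$ partial schedules mutually undominated. Cutsets taken between groups of activities admit a worst-case guarantee. For a fixed number of resource types and small requirements, they reduce the search to essentially the cube root of $n!$. Related procedures reach essentially the square root for a fixed number of types with arbitrary requirements, and the power $3/4$ for all instances.

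These results are asymptotic. The hidden constants grow quickly as $\varepsilon$ decreases, the memory requirement is superexponential, and no claim is made about speed on benchmark problems. The new rule also works in a different search tree from the 1992 rule, so it does not replace that rule node by node. Whether the exponent $1/3$ can be reached without restrictions on the resources remains open.

## Appendix 1

**PROOF OF THEOREM 1.** Let $H=\varnothing$, $b_1=w$ and $d_i=2^n+2^{i-1}$. Divide the activities into $q+1$ layers of size $w$, and start the first layer at time 0. For $t=2,\dots,q$, choose a bijection from layer $t$ to layer $t-1$, and start each activity of layer $t$ when its partner finishes. Leave the last layer unscheduled. This gives $(w!)^{q-1}$ partial schedules, each consisting of $w$ chains and hence satisfying (3).

Layer $t$ finishes strictly between $t2^n$ and $(t+1)2^n$. At the first finish in layer $q$, which we take as the decision time, all activities of that layer have therefore started. The cutset is always the last layer.

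Suppose that $x$ dominates $y$, and let $j$ be in layer $q$. Then $m_y\le f_j^y$. Either $j$ is in progress in $x$, or $f_j^x=m_x\le m_y$. In both cases $f_j^x\le f_j^y$. In each schedule the finish times of layer $q$ add up to the total duration of the first $q$ layers, so equality holds for every $j$. The binary expansion of $f_j-q2^n$ identifies the chain ending in $j$. Hence $x=y$. The asymptotic count follows from Stirling's formula. ∎

**PROOF OF THEOREM 2.** (i) This is the standard order argument (see Bartusch et al. 1988). Write $i\prec j$ if $f_i\le s_j$ in the given schedule, and take the earliest-start schedule for $\prec$. It is left-justified, delays no activity and satisfies (2). Activities that run simultaneously in it are pairwise unrelated by $\prec$. Their original intervals thus intersect pairwise and so have a common point. Hence (3) holds.

(ii) In a left-justified schedule, give each activity with $s_i>0$ a *parent* that finishes at $s_i$. This defines a forest, and every start time is a sum of a subset of the durations.

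Put $\sigma=n/p^2\ge1$. As long as some activity has at least $\sigma$ remaining descendants (itself included), take a deepest such activity, put it in a set $Z$, and remove it together with its descendants. Then $|Z|\le p^2$, and deleting $Z$ from the original forest leaves components with fewer than $\sigma$ activities each. Assign these components and the single members of $Z$ one at a time, always to a currently smallest group. Every group ends with at most $n/p+\sigma$ activities.

Now enumerate all partitions obeying this size bound, all sets $Z$ with $|Z|\le p^2$, and all assignments of subset sums as start times to $Z$. There are at most $p^n2^n2^{p^2n}$ combinations. For each one, form $L_u$ as follows. Every activity in $V_u-Z$ either starts at 0 or picks another activity of $V_u\cup Z$ as its parent, which gives at most $n$ options. Each choice without a cycle determines an entry. Thus $|L_u|\le n^{|V_u|}\le N$. The given schedule is obtained for the combination constructed above. ∎

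**PROOF OF THEOREM 3.** We use induction on $h+D$. If $D=0$, give all elements the same label. If $h=0$, there is no pair $(x,y)$ and any one labeling will do.

Otherwise sort $X\cup Y$ by the last coordinate, placing elements of $X$ first among ties. Cut the sorted list into a lower and an upper part, each of size at most $2^{h-1}$. A pair with $x$ in the upper part and $y$ in the lower part violates the last inequality and needs no common label.

A pair with $x$ in the lower part and $y$ in the upper part satisfies the last inequality. Apply the induction hypothesis to these elements with the last coordinate dropped, and give all other elements labels of their own. This takes at most $\binom{h+D-1}{D-1}$ labelings.

For pairs within one part, apply the induction hypothesis to each part. Repeat labelings if necessary so that the two families have equal size, and merge them in pairs, using disjoint sets of labels. This takes at most $\binom{h-1+D}{D}$ labelings. The two binomial coefficients add up to $B$.

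The work in a call, excluding its subcalls, is $2^hB$ times a polynomial. The values of $2^hB$ for the three subcalls add up to the value for the call, and the recursion has depth at most $h+D$. This proves the time bound. Finally, the binomial theorem gives $B\,(2^{-\eta})^h(1-2^{-\eta})^D\le1$. ∎

**PROOF OF THEOREM 4.** (i) The conditions on a continuation involve the selection only through its cutset. A continuation also supplies the entries required for viability.

(ii) The proof has four parts.

*Splitting the lists.* Fix a group $v$. For a set $S$ of groups, the *$S$-key* of an entry $x$ is $(\lambda_{vu}(x))_{u\in S-v}$. Let $L$ be the part of $L_v$ not yet assigned to a sublist, and let $\mu_S(x)$ count the entries of $L$ with the same $S$-key as $x$. Classify the entries of $L$ by the vector $(\lfloor\log\mu_S(x)\rfloor)_S$. There are at most $\Lambda$ classes. Make a largest class $L'$ a sublist, remove it, and repeat. After $t$ rounds at most $Ne^{-t/\Lambda}$ entries remain, so there are at most $1+\Lambda\ln N$ rounds.

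Consider such a sublist $L'$. Let $a_v(S)$ be its number of different $S$-keys, and let $m_v(S)$ be the largest number of its entries sharing one $S$-key. If $j$ is the common value of $\lfloor\log\mu_S\rfloor$ on $L'$, then $m_v(S)<2^{j+1}$ and $a_v(S)\le|L|/2^j$. Hence

$$a_v(S)\,m_v(S)\le2|L|\le2\Lambda|L'|.$$

Let $g_v(S)$ be the Shannon entropy of the $S$-key of a uniformly random entry of $L'$, divided by $\log N$. The key takes $a_v(S)$ values, each with probability at most $m_v(S)/|L'|$. Therefore $|L'|/m_v(S)\le N^{g_v(S)}\le a_v(S)$, and it follows that

$$a_v(S)\le2\Lambda N^{g_v(S)},\qquad m_v(S)\le2\Lambda N^{1-g_v(S)}. \tag{6}$$

The function $g_v$ takes values in $[0,1]$, vanishes on the empty set, and does not depend on whether $v\in S$. Being an entropy, it is monotone and submodular. In particular,

$$g_v(S\cup S')\le g_v(S)+g_v(S'),\qquad \sum_{u\in S}\big[g_v(S)-g_v(S-u)\big]\le g_v(S). \tag{7}$$

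For the second inequality, build up $S$ one element at a time. By submodularity, the increment due to $u$ is at least $g_v(S)-g_v(S-u)$.

*Two bounds on the number of cutsets.* Fix one sublist for every group. For a set $P$ of groups define

$$I(P)=\sum_{v\in P}g_v(P),\qquad C(P)=\sum_{v\notin P}g_v(P),$$

$$F(P)=|P|-\tfrac12I(P),\qquad \Psi(P)=2F(P)+C(P).$$

A viable cutset on $P$ consists of one $P$-key for each $v\notin P$. By (6) there are at most $(2\Lambda)^pN^{C(P)}$ of them.

Next, take an ordering of $P$, and let $P_v$ be the set of groups before $v$. A selection on $P_v$ prescribes the $P_v$-key of the entry for $v$, so it has at most $m_v(P_v)$ extensions. By (7), $g_v(P_v)+g_v(P-P_v-v)\ge g_v(P)$. Hence either the ordering or its reverse satisfies

$$\sum_{v\in P}\big(1-g_v(P_v)\big)\le F(P).$$

The terms of this sum are nonnegative. By (6) we conclude:

$$P \text{ has an ordering in which every initial segment has at most } (2\Lambda)^pN^{F(P)} \text{ selections.} \tag{8}$$

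Since $\min\{F,C\}\le(2F+C)/3$, the two bounds together give:

$$\text{the selections on } P \text{ have at most } (2\Lambda)^pN^{\Psi(P)/3} \text{ viable cutsets.} \tag{9}$$

*Dividing the groups.* Put each group into a set $A$ independently with probability $1/2$. Let $\xi_v=1$ if $v\in A$ and $\xi_v=-1$ otherwise. Then

$$\Psi(A)-p=\sum_v\xi_v\big(1-g_v(A)\big).$$

We bound the expected square of this sum. The diagonal terms contribute at most $p$. For $u\ne v$, condition on $R=A-\{u,v\}$ and put $\Delta_{uv}=g_u(R+v)-g_u(R)\in[0,1]$. Given $R$, the value $g_u(A)$ depends only on $\xi_v$, and $g_v(A)$ depends only on $\xi_u$. The conditional expectation of the cross term therefore factors into $(-\Delta_{uv}/2)(-\Delta_{vu}/2)$. Thus

$$E\big[\xi_u\xi_v(1-g_u(A))(1-g_v(A))\big]\le\tfrac14E[\Delta_{uv}]=\tfrac12E\big[g_u(A)-g_u(A-v)\big].$$

For fixed $u$, the sum of the right-hand side over $v$ is at most $1/2$ by (7). Hence $E[(\Psi(A)-p)^2]\le3p/2$.

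The same bound holds for the complement $\bar A$, and $E[(2|A|-p)^2]=p$. For some $A$, the sum of these three squares is therefore at most $4p$. Both $P=A$ and $P=\bar A$ then satisfy

$$\Psi(P)\le p+2\sqrt p=3W,\qquad 2|P|\le3W. \tag{10}$$

*Ordering the two sides.* We show by induction on $|P|$ that every set $P$ satisfying (10) has an ordering whose initial segments obey the bound in (ii). This is clear for the empty set. For nonempty $P$ there are two cases.

(a) Suppose $I(P)\ge2|P|/3$. Then $F(P)\le2|P|/3\le W$, and (8) provides the ordering.

(b) Suppose $I(P)<2|P|/3$. For $v\in P$, monotonicity gives $C(P-v)\le C(P)+g_v(P)$. Moreover,

$$I(P)-I(P-v)=g_v(P)+\sum_{u\in P-v}\big[g_u(P)-g_u(P-v)\big].$$

Since $\Psi(P)=2|P|-I(P)+C(P)$, summing over $v$ and applying (7) yields

$$\sum_{v\in P}\big[\Psi(P-v)-\Psi(P)\big]\le-2|P|+3I(P)<0.$$

Hence some $P-v$ satisfies (10). Order it by the induction hypothesis and place $v$ last. The only new initial segment is $P$ itself, for which the bound follows from (9) and (10).

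The orderings of $A$ and $\bar A$ are the two required sequences.

(iii) Carry out Steps 4 to 7. A match in Step 7 is a complete selection. Conversely, suppose that the chosen sublists contain a complete selection $x$. Then every level of every run saves a selection with the same cutset as the corresponding restriction of $x$. Indeed, by (i), such a selection can be extended by the next entry of $x$, and the extension has the same viable cutset as the next restriction of $x$. So Step 7 finds a match, whichever run ends first.

The splitting takes $N\Lambda^{O(1)}$ operations and gives $\Lambda^{O(1)}$ combinations of sublists. For each combination, one of the $(p+1)!$ runs saves at most $(2\Lambda)^pN^W$ selections per level. Each has at most $N$ extensions, and viability is tested by scanning the remaining lists in $O(N)$ operations. Sorting adds a logarithmic factor. The bound follows. ∎

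**PROOF OF THEOREM 5(a).** The output of Step 7 satisfies (4) and (5) by Theorem 3, and is therefore feasible. Conversely, suppose that a feasible schedule exists. By Theorem 2, some plan contains one. Its entries survive Step 2 for its own pattern, and by Theorem 3 they form a complete selection for some choice in Step 3. By Theorem 4(iii), the algorithm then finds a schedule.

There are $2^{O(n)}$ plans and at most $(2p\rho)^{2\nu}$ patterns. Apply Theorem 3 with $2^h\le4N$, $D\le n+2\nu$ and $\eta=1/p^2$. As there are fewer than $p^2$ pairs of groups, Step 3 has at most $N2^{O(n+\nu)}$ alternatives. The total time is $O^*(2^{O(n+\nu)}\rho^{2\nu}N^{W+3})$, where $N^{W+3}=n^{cn}$ with

$$c=\Big(1+\frac1p\Big)\Big(\frac13+\frac{2}{3\sqrt p}+\frac3p\Big).$$

Choose $p$ so that $c\le1/3+\varepsilon/2$. The factor $2^{O(n)}$ is $O(n^{\varepsilon n/2})$. ∎

**PROOF OF THEOREM 5(b).** Take $p$ even. For each plan, merge the first $p/2$ groups into one group and the remaining groups into another. The two product lists $X$ and $Y$ have at most $N^{p/2}$ entries each. Delete the entries that violate (1), or that violate (2) within their own group.

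Use patterns that record only which of the two groups each event belongs to, with the correct number of letters for each group in each word. There are at most $2^{2\nu}$ of them. Impose (4) and (5) as before.

Consider a position in word $k$. The pattern determines the numbers $t'$ and $t''$ of letters of the two groups up to and including that position. For $x\in X$, let $\alpha(x)$ be the amount of resource $k$ held by its open activities after its first $t'$ events on that resource. Define $\beta(y)$ for $y\in Y$ in the same way from $t''$. Given (4), the event test at this position reads $\alpha(x)\le b_k-\beta(y)$.

Feasibility with the given pattern is thus one vector inequality of dimension at most $n+4\nu$. Apply Theorem 3 with $\eta=1/p$, and sort each labeling to look for a label common to $X$ and $Y$. The total time is

$$O^*\big(2^{O(n+\nu)}N^{(p/2)(1+1/p)}\big)=O^*\big(2^{O(n+\nu)}\,n^{(1+1/p)^2n/2}\big),$$

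which gives (b) for large $p$. ∎

**PROOF OF THEOREM 5(c).** Enumerate the at most $3^n$ partitions of the activities into sets $J^-$, $M$, $J^+$ such that $|J^-|=|J^+|$ and every $(i,j)\in H$ has $i\in J^-$ or $j\in J^+$. Write $\ell=|J^-|$ and $m=|M|=n-2\ell$.

A *head* is a schedule of $J^-\cup M$ with nonnegative start times, in which the activities of $M$ never finish. A *tail* is a schedule of $M\cup J^+$ with finish times at most $T$, in which the activities of $M$ start at $-\infty$. In both, the other activities have their true durations, and (2) and (3) must hold among the activities scheduled. A head and a tail *fit* if

- $s_i+d_i\le f_i$ for all $i\in M$, with $s_i$ taken from the head and $f_i$ from the tail, and
- the last finite event time $\tau$ of the head is at most the first finite event time of the tail.

A fitting pair yields a feasible schedule: start $J^-\cup M$ as in the head and $J^+$ as in the tail, and give all activities their true durations. All times lie in $[0,T]$. The activities in progress at a time $t<\tau$ are also in progress in the head, and those in progress at a time $t\ge\tau$ are also in progress in the tail. So (3) holds. A precedence relation lies within the head, lies within the tail, or leads from $J^-$ to $J^+$, and it is satisfied in each case.

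Conversely, cut the event order of a feasible schedule after its $n$th event. Let $J^-$ contain the activities with both events before the cut, $J^+$ those with both events after it, and $M$ the rest. This partition is among those enumerated. By the event test, the two halves define a head and a tail, and these fit. Left-justify the head by the argument for Theorem 2(i), which also applies to infinite durations. Right-justify the tail by the same argument with time reversed. Times in the head do not increase and times in the tail do not decrease, so the pair still fits.

We may therefore require that every start in the head is 0 or a finish time of $J^-$, and that every finish in the tail is $T$ or a start time of $J^+$. Two cases arise.

*Case 1: $m\le n/2$.* By choosing parents, list all such heads and all such tails. There are at most $n^{\ell+m}\le n^{3n/4}$ of each. Fitting is a vector inequality of dimension $m+1$. Theorem 3 with $\eta=\varepsilon/2$ finds a fitting pair, if there is one, in time $O^*(2^{O(n)}n^{(3/4+\varepsilon/2)n})$.

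*Case 2: $m>n/2$.* Enumerate the at most $n^{2\ell}$ choices of parents within $J^-$ and, with time reversed, within $J^+$. Each choice without a cycle gives one *candidate* start time to every activity of $J^-\cup J^+$. Every activity of $M$ has at most $\ell+1\le n$ candidates, namely 0 and the finish times of $J^-$. Discard candidates that violate (1). It remains to decide whether some choice of candidates is feasible.

Let $q$ be a large integer and $p=q^3$. Enumerate all partitions of the events into *blocks* $B_1,\dots,B_p$ of size at most $\lceil2n/p\rceil\le3n/p$. Enumerate also thresholds $\theta_1\le\dots\le\theta_p$ among the at most $2n^2$ possible stamps, and put $\theta_0=-1$. There are $2^{O(n)}$ combinations.

Let $L_u$ consist of those choices of candidates, for the activities with an event in $B_u$, that meet two conditions:

- The stamps of the events in $B_u$ lie in $(\theta_{u-1},\theta_u]$.
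- For each $e\in B_u$, let $Q$ consist of $B_1\cup\dots\cup B_{u-1}$ and the events of $B_u$ up to and including $e$ in stamp order. The activities with their start but not their finish in $Q$ fit within the availabilities. Whenever $(i,j)\in H$ and $Q$ contains the start of $j$, it contains the finish of $i$.

Thus $|L_u|\le n^{3n/p}$. Let the label $\lambda_{uv}$ record the start times of the activities with one event in $B_u$ and the other in $B_v$. A complete selection gives every activity a single start time, and the sets $Q$ are then the initial segments of the event order. By the event test, the schedule is feasible. Conversely, every feasible choice of candidates gives a complete selection when its own event order is cut into blocks.

We now order the blocks so that few cutsets occur. Call an activity of $M$ a *link* if its events lie in different blocks. Color the blocks independently and uniformly with $1,\dots,q$. Let $X_j$ count the links that have one block of color at most $j$ and the other of color at least $j$. A given link is counted with probability

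$$1-\Big(\frac{j-1}{q}\Big)^2-\Big(\frac{q-j}{q}\Big)^2\le\frac12+\frac1q.$$

Links with no common block are counted independently. Each link shares a block with at most $6n/p$ links, itself included, and each covariance is at most $1/4$. Hence

$$\sum_j\operatorname{Var}X_j\le q\cdot n\cdot\frac{6n}{p}\cdot\frac14=\frac{3n^2}{2q^2}.$$

Some coloring therefore has every $X_j$ within $2n/q$ of its mean, so that $X_j\le m/2+3n/q$ for all $j$. Find such a coloring by trying all $q^p$, and arrange the blocks by increasing color.

If an initial segment ends with a block of color $j$, at most $X_j$ links leave it. Activities outside $M$ have only one candidate, so the selections on this segment have at most $n^{m/2+3n/q}$ different cutsets. Add the blocks in this order and save one selection per cutset, as Theorem 4(i) permits. The total time for Case 2 is

$$O^*\big(2^{O(n)}\,n^{2\ell+m/2+3n/q+3n/p}\big).$$

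Here $2\ell+m/2=n-m/2<3n/4$. Taking $q\ge12/\varepsilon$ completes the proof. ∎

## References

ABO KHAMIS, M., G. CHICHIRIM, A. KORMPA AND D. OLTEANU, "The Complexity of Boolean Conjunctive Queries with Intersection Joins," *Proc. ACM Symposium on Principles of Database Systems*, 2022.

———, H. Q. NGO AND D. SUCIU, "PANDA: Query Evaluation in Submodular Width," *TheoretiCS*, 4 (2025), Article 12.

ALON, N., I. NEWMAN, A. SHEN, G. TARDOS AND N. VERESHCHAGIN, "Partitioning Multi-Dimensional Sets in a Small Number of 'Uniform' Parts," *European J. Combin.*, 28 (2007), 134–144.

BARTUSCH, M., R. H. MÖHRING AND F. J. RADERMACHER, "Scheduling Project Networks with Resource Constraints and Time Windows," *Ann. Oper. Res.*, 16 (1988), 201–240.

BENTLEY, J. L., "Multidimensional Divide-and-Conquer," *Comm. ACM*, 23 (1980), 214–229.

BLAZEWICZ, J., J. K. LENSTRA AND A. H. G. RINNOOY KAN, "Scheduling Subject to Resource Constraints: Classification and Complexity," *Discrete Appl. Math.*, 5 (1983), 11–24.

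CHAN, T. M., "All-Pairs Shortest Paths with Real Weights in $O(n^3/\log n)$ Time," *Algorithmica*, 50 (2008), 236–243.

COHEN, I., D. KRESS, L. NEHRKE, E. PESCH AND S. SHTERN, "Two Communities, One Problem: Branch-and-Bound vs. A* for Resource-Constrained Project Scheduling," arXiv:2611.14426, 2026.

DEMEULEMEESTER, E. AND W. HERROELEN, "A Branch-and-Bound Procedure for the Multiple Resource-Constrained Project Scheduling Problem," *Management Sci.*, 38 (1992), 1803–1818.

——— AND ———, "New Benchmark Results for the Resource-Constrained Project Scheduling Problem," *Management Sci.*, 43 (1997), 1485–1492.

HOROWITZ, E. AND S. SAHNI, "Computing Partitions with Applications to the Knapsack Problem," *J. ACM*, 21 (1974), 277–292.

JANSEN, K., "Precedence Constraint Scheduling on a Fixed Number of Machines," arXiv:2611.09392, 2026.

———, F. LAND AND K. LAND, "Bounding the Running Time of Algorithms for Scheduling and Packing Problems," *SIAM J. Discrete Math.*, 30 (2016), 343–366.

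KOLISCH, R., "Serial and Parallel Resource-Constrained Project Scheduling Methods Revisited: Theory and Computation," *European J. Oper. Res.*, 90 (1996), 320–333.

LENTÉ, C., M. LIEDLOFF, A. SOUKHAL AND V. T'KINDT, "On an Extension of the Sort & Search Method with Application to Scheduling Theory," *Theoret. Comput. Sci.*, 511 (2013), 13–22.

MARX, D., "Tractable Hypergraph Properties for Constraint Satisfaction and Conjunctive Queries," *J. ACM*, 60 (2013), Article 42.

NEDERLOF, J., C. M. F. SWENNENHUIS AND K. WĘGRZYCKI, "A Subexponential Time Algorithm for Makespan Scheduling of Unit Jobs with Precedence Constraints," arXiv:2312.03495, 2023.

SPRECHER, A., "Scheduling Resource-Constrained Projects Competitively at Modest Memory Requirements," *Management Sci.*, 46 (2000), 710–723.

T'KINDT, V., F. DELLA CROCE AND M. LIEDLOFF, "Moderate Exponential-Time Algorithms for Scheduling Problems," *4OR*, 20 (2022), 533–566.

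VAN BEVERN, R., R. BREDERECK, L. BULTEAU, C. KOMUSIEWICZ, N. TALMON AND G. J. WOEGINGER, "Precedence-Constrained Scheduling Problems Parameterized by Partial Order Width," arXiv:1605.00901, 2016.
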